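# Exact Inference in Clustering by Expanding One Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenberg et al. [5] showed that the partition function over all clusterings of $N$ elements can be computed in $\mathcal O(3^{N-1})$ time. Their proof decomposes clusterings around a chosen element and analyzes the resulting recursion. This paper gives a proof with no chosen element and no recursion. The partition function is a coefficient of a product with one factor per cluster, and multiplying the factors in any order takes at most $3^N$ updates. Like the original, the method uses $\mathcal O(2^N)$ space and never subtracts or divides. It also yields the maximal energy clustering and the cluster marginals.

## 1 Introduction

A probability model over clusterings must be normalized by a sum with super-exponentially many terms. When the weight of a clustering is a product over its clusters, this sum can be evaluated in exponential time. That is the main theorem of Greenberg et al. [5, Theorem 1].

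The obstacle is that a clustering is unordered. A procedure that repeatedly removes a cluster from the dataset reaches each $K$-cluster solution $K!$ times. The usual remedy picks an *anchor* element in every subset and removes the anchor's cluster first [5, 8]. One must then prove a recurrence and schedule its subproblems so that each is solved before it is needed.

This paper avoids the obstacle. A clustering is a set of clusters, and expanding a product $\prod_C(1+y_C)$ produces every set of clusters exactly once. Variables that square to zero eliminate the sets with overlaps. The distributive law then replaces the recurrence, and no schedule is needed because the factors commute.

Section 3.1 contains the entire proof of the theorem and relies on no cited result. The additional facts stated after it are proved in the Appendix. The tools are classical, and the update rule has a known counterpart for maximization in auctions [1]. Section 5 gives credit and compares the proofs.

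## 2 Distributions over Clusterings

The model is that of [5]. Fix a dataset $\mathcal D=\{x_1,\dots,x_N\}$ with $N\ge1$.

**Definition 1.** *(Clustering) A **cluster** is a nonempty subset of $\mathcal D$. A **clustering** of $S\subseteq\mathcal D$ is a set of pairwise disjoint clusters with union $S$. Write $\mathbb C_S$ for the set of clusterings of $S$.*

**Definition 2.** *(Energy and Partition Function) Each cluster $C$ has a given energy $\mathcal E(C)\ge0$. For a clustering $\mathcal C$ and a set $S\subseteq\mathcal D$, put*

$$\mathcal E(\mathcal C)=\prod_{C\in\mathcal C}\mathcal E(C),\qquad Z(S)=\sum_{\mathcal C\in\mathbb C_S}\mathcal E(\mathcal C).$$

*In particular, $Z(\emptyset)=1$. When $Z(\mathcal D)>0$, a clustering $\mathcal C$ of $\mathcal D$ has probability $\mathcal E(\mathcal C)/Z(\mathcal D)$.*

The *trellis* $\mathcal T$ of [5] has one vertex per cluster, which stores that cluster's energy. Thus $|V(\mathcal T)|=2^N-1$, and $Z(\mathcal T)$ means $Z(\mathcal D)$.

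As in [5], arithmetic operations and accesses to tables indexed by subsets have unit cost. We store subsets as $N$-bit words. The subsets of a set $M$ can be listed in constant time each, by starting at $R=M$ and repeating $R\leftarrow(R-1)\mathbin{\&}M$ until $R=0$.

## 3 The Cluster Product

Treat $x_1,\dots,x_N$ as commuting variables with $x_i^2=0$. In other words, multiply polynomials as usual and discard every monomial with a repeated variable. Write $x^S=\prod_{x_i\in S}x_i$. Then $x^Rx^C$ equals $x^{R\cup C}$ if $R$ and $C$ are disjoint, and equals $0$ otherwise.

### 3.1 Computing the Partition Function

---

**Algorithm 1** `MultiplyOut`$(\mathcal D,\mathcal E)$

$z[\emptyset]\leftarrow1$, and $z[S]\leftarrow0$ for all other $S\subseteq\mathcal D$
**for** each cluster $C$, in any order, **do**
  **for** each $R\subseteq\mathcal D\setminus C$ **do**
    $z[R\cup C]\leftarrow z[R\cup C]+\mathcal E(C)\,z[R]$
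**return** $z[\mathcal D]$

---

**Fact 1.** *With the product taken over all clusters,*

$$\prod_C\bigl(1+\mathcal E(C)\,x^C\bigr)=\sum_{S\subseteq\mathcal D}Z(S)\,x^S .$$

*Proof.* The expansion has one term for each set $\mathcal C$ of clusters. If two members of $\mathcal C$ overlap, the term is zero. Otherwise $\mathcal C$ is a clustering of its union $S$, and the term is $\mathcal E(\mathcal C)\,x^S$. $\square$

**Theorem 1.** *Algorithm 1 computes $Z(\mathcal T)$, and indeed $Z(S)$ for every $S\subseteq\mathcal D$, in $\mathcal O(3^{N-1})=\mathcal O(|V(\mathcal T)|^{\log_2 3})$ time and $\mathcal O(2^N)$ space.*

*Proof.* Read the $2^N$ table entries as the polynomial $\sum_S z[S]\,x^S$, initially $1$. The inner loop multiplies this polynomial by $1+\mathcal E(C)x^C$. (It writes only to supersets of $C$, so the entries $z[R]$ stay fixed while it runs.) By Fact 1, the algorithm ends with $z[S]=Z(S)$. For each updated pair $(C,R)$, every element lies in $C$, in $R$, or in neither, so there are at most $3^N=(|V(\mathcal T)|+1)^{\log_2 3}$ updates. $\square$

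The analysis in [5, Appendix E] also gives an exact count of terms when only $Z(\mathcal D)$ is wanted. The theorem does not require this constant, but the product recovers it.

**Fact 2.** *With a suitable order of clusters, and with unneeded updates skipped, Algorithm 1 computes $Z(\mathcal D)$ in $\frac16(3^N-3)+2^{N-1}$ updates.*

### 3.2 Finding a Clustering of Maximal Energy

The argument above holds in any commutative semiring, so it applies to maxima as well as sums.

**Fact 3.** *A clustering of $\mathcal D$ with maximal energy can be found in $\mathcal O(3^{N-1})$ time and $\mathcal O(2^N)$ space.*

### 3.3 Computing Marginals

One run of Algorithm 1 supplies every value used by the marginal formulas of [5, Section 3.3].

**Fact 4.** *Suppose $Z(\mathcal D)>0$ and Algorithm 1 has been run. The probability that a given cluster occurs can then be computed in constant time. The probability that a given nonempty set $X$ lies within one cluster can be computed in $\mathcal O(2^{N-|X|})$ time.*

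## 4 The Sparse Product

A sparse trellis keeps a family $\mathcal F$ of clusters and gives all others energy zero [5, Section 4]. In the product, this amounts to omitting factors. Since the order of the factors is free, a cluster can also be added or reweighted after the computation has finished.

**Fact 5.** *For any family $\mathcal F$, all values $Z(S)$ can be computed in $\mathcal O\bigl(2^N+\sum_{C\in\mathcal F}2^{N-|C|}\bigr)$ time. If the energy of any one cluster $C$ then changes, all values can be corrected with $2^{N-|C|}$ updates.*

This bound depends on $N$. We make no claim about the separate bound stated in [5, Fact 5], which concerns a restricted class of families and is measured in $|\mathcal F|$ alone.

## 5 Related Work

Dynamic programming for optimal clustering goes back to Jensen [6], and Yeh [9] gave an $\mathcal O(3^N)$ algorithm for optimal set partitioning. Reaching a partition several times is harmless in optimization, but it invalidates a sum. Kohonen and Corander [7] compute sums by treating each number of clusters separately. They need $\mathcal O(N3^N)$ operations directly, or $\mathcal O(N^32^N)$ with the fast subset convolution of Björklund et al. [3]. The latter bound is asymptotically better than Theorem 1, but it rests on ranked Möbius inversion and uses subtraction.

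The simplest earlier proof of Theorem 1 that we know uses the anchored recurrence

$$Z(S)=\sum_{C:\ a(S)\in C\subseteq S}\mathcal E(C)\,Z(S\setminus C),$$

where $a(S)$ is a chosen element of $S$. This is the route of [5], and Raykov and Little [8] recently used the same decomposition for optimization. In its shortest form, the argument has three steps:

1. Choose anchors, and derive the recurrence from a bijection between $\mathbb C_S$ and pairs consisting of an anchored cluster and a clustering of the remainder.
2. Evaluate subsets before supersets, or memoize, and conclude correctness by induction on $|S|$.
3. Count the pairs $C\subseteq S$.

The present proof replaces the first step by the expansion of a product. The second step disappears, leaving only the remark that the inner loop does not overwrite the entries $z[R]$. The third step is shared. Both [5] and [8] carry it out with a binomial sum, but the three-way count used here is standard and would serve them too. The anchored proof is already short, so the saving is a few lines: the removal of the anchor, the bijection and the order of evaluation.

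The ingredients are borrowed. Encoding selections by a product of binomials goes back to Euler, and multiplying in one factor at a time is the counting form of the knapsack dynamic program [2]. Commuting square-zero variables are known as *zeons*. Ewing and Staples [4] use them to enumerate hypergraph matchings through powers of a sum of edge monomials. Fact 1 is a form of the classical exponential formula for set partitions. The closest algorithm is that of Adomavicius and Gupta [1], who update the best revenue for each set of auction items as each bid arrives. Algorithm 1 is the sum-product counterpart of their update. Our contribution is the use of these tools to give a complete, anchor-free proof of Theorem 1. We know of no published proof of the theorem in this form, although so elementary an argument may exist as folklore.

## 6 Conclusion

The partition functions of all subsets of a dataset are the coefficients of one product. Multiplying out that product, in any order, proves the $\mathcal O(3^{N-1})$ bound of Greenberg et al. The same computation handles maximization, marginals, omitted clusters and changes of energy.

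# Appendix

## A Proof of Fact 2

*Proof.* In round $k=1,\dots,N$, process the clusters whose element of largest index is $x_k$. During round $k$, we have $z[R]=0$ unless $R\subseteq\{x_1,\dots,x_k\}$, so all other $R$ can be skipped. This leaves $3^{k-1}$ pairs $(C,R)$, because $x_k\in C$ and each earlier element has three possible positions.

In round $N$, every entry written is indexed by a set containing $x_N$, and no $R$ contains $x_N$. Hence only the $2^{N-1}$ updates with $R=\mathcal D\setminus C$ affect $z[\mathcal D]$. The total is

$$\sum_{k=1}^{N-1}3^{k-1}+2^{N-1}=\tfrac16(3^N-3)+2^{N-1}.\qquad\square$$

## B Proof of Fact 3

*Proof.* Run Algorithm 1 with $\max$ in place of $+$. The proofs of Fact 1 and Theorem 1 hold over the semiring $(\mathbb R_{\ge0},\max,\times)$ and give $z[S]=\max_{\mathcal C\in\mathbb C_S}\mathcal E(\mathcal C)$.

Let $S$ be nonempty. For each cluster $C\subseteq S$, the number $\mathcal E(C)\,z[S\setminus C]$ is the energy of a clustering of $S$, so it is at most $z[S]$. Equality holds if $C$ belongs to a clustering of $S$ with maximal energy.

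Starting from $S=\mathcal D$, scan for a cluster $C$ that attains equality, output it, and continue with $S\setminus C$ until nothing remains. The output is a clustering with energy $z[\mathcal D]$. Since $|S|$ decreases at each step, the scans take $\mathcal O(2^N+2^{N-1}+\dots+1)=\mathcal O(2^N)$ time. $\square$

## C Proof of Fact 4

*Proof.* Deleting $C$ is a bijection from the clusterings of $\mathcal D$ that contain $C$ to $\mathbb C_{\mathcal D\setminus C}$. Hence $C$ occurs with probability

$$P(C)=\frac{\mathcal E(C)\,z[\mathcal D\setminus C]}{z[\mathcal D]}.$$

At most one cluster of a clustering contains $X$. The second probability is therefore $\sum_{C\supseteq X}P(C)$, a sum of $2^{N-|X|}$ terms. $\square$

## D Proof of Fact 5

*Proof.* Initialization takes $\mathcal O(2^N)$ time. A cluster outside $\mathcal F$ has factor $1$ and is skipped, and a cluster $C\in\mathcal F$ costs $2^{N-|C|}$ updates.

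Suppose $\mathcal E(C)$ changes from $e$ to $e+\delta$, where $\delta$ may be negative. Since $(x^C)^2=0$,

$$(1+e\,x^C)(1+\delta\,x^C)=1+(e+\delta)\,x^C .$$

Running the inner loop once for $C$, with $\delta$ in place of $\mathcal E(C)$, therefore corrects the whole table. $\square$
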